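\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Real}{Re}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bL}{\boldsymbol{L}}
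\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{Unentangled probes exactly simulate\\ weak entangled measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia and O'Donnell learn a Pauli channel without entanglement by noticing that a product measurement returns a noisy copy of the outcome of a Bell measurement. We show that this is a general phenomenon. Take one copy of an arbitrary $n$-qubit state and measure each qubit in a random Pauli basis. The result can be post-processed into an \emph{exact} sample from any \emph{weak} measurement, meaning one built from few-body terms of small constant total strength per qubit. The measurement may be chosen afterwards, and the readouts may suffer independent noise of any known constant rate short of total.

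We obtain two reductions to Population Recovery. Both run in polynomial time if inverse-polynomial sampling error is allowed. First, for a noisy implementation of any constant-depth circuit, Clifford or not, one unentangled probe yields a Pauli error passed through a constant-rate bit-flip channel. So the Pauli error rates can be learned in polynomial time when they are sparse, and to constant $\ell_\infty$ precision in time $\exp(O(n^{1/3}))$ in general. Second, for any few-body Hamiltonian of bounded strength per qubit, one copy yields the outcome of an ideal energy measurement plus independent noise of a known law with variance~$O(n)$. So the lowest energy present in a state, if it has constant weight, can be found to precision~$\Delta$ in time $\exp(O((n/\Delta^2)^{1/3}))\poly(n)$, without phase estimation or a spectral gap. For these measurements the variance and both exponents are optimal up to constant factors (the last for $1\le\Delta\le\sqrt n$).
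\end{abstract}

\section{Introduction} \label{sec:intro}

Many of the quantities used to assess a quantum device are defined by entangled measurements. Pauli error rates are the outcome probabilities of a Bell measurement. The energy distribution of a state is the outcome distribution of phase estimation. The operations an experimenter can best trust, however, act on one qubit at a time.

For Pauli error rates, Flammia and O'Donnell~\cite{FO21} bridged this gap with an exact reduction. They showed that the readout of a random unentangled probe is distributed as the Bell outcome, relabeled and sent through a memoryless classical channel. What remains is the classical problem of Population Recovery~\cite{DRWY12}, which is to learn a distribution from noisy samples. Their reduction uses the fact that the Bell measurement is a tensor product over sites. This fails once the channel is meant to implement an entangling gate, and it fails for the energy of an interacting system.

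We prove that a reduction of this kind exists without any product structure.

A \emph{snapshot} of an $n$-qubit state is obtained by measuring each qubit of a single copy in a uniformly random Pauli basis, and recording the bases and the outcomes. We allow each outcome to be independently lost or flipped, so that its bias shrinks by a known \emph{retention} factor $0<r\le 1$.

For $B\in\{0,1,2,3\}^n$, let $\sigma_B$ be the corresponding Pauli operator and $|B|$ its weight. A list of operators $K_1,\dots,K_T$ is \emph{$k$-local with strength at most~$b$} if
\[
    K_t=\sum_{1\le |B|\le k} c_{t,B}\,\sigma_B
    \qquad\text{and}\qquad
    \sum_{t}\ \sum_{B:\,B_j\ne 0}|c_{t,B}|\le b \quad\text{for every qubit } j.
\]
The coefficients may be complex. We assume no geometry, no bound on the degree, and no commutativity. Throughout,
\[
    b_k \coloneqq \frac{1}{6k\,(6/r)^k}.
\]

\begin{theorem}\label{thm:weak}
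    Let $\{M_y\}$ be a POVM on $n$ qubits with finitely many outcomes. Suppose that each $M_y$ is a nonnegative multiple of $W^\dagger W$, where $W=e^{K_T}\cdots e^{K_1}$ for some $k$-local list of strength at most $b_k/2$ that may depend on~$y$. Then there is a randomized classical map which, for every state~$\rho$, turns one snapshot of~$\rho$ into the outcome~$y$ with probability exactly $\tr(\rho M_y)$.
\end{theorem}

We call such a POVM \emph{weak}. Any adaptive sequence of short evolutions and partial measurements with Kraus operators proportional to~$e^{K}$ is weak, if it respects the strength bound on every branch. The bound is per qubit, so a weak measurement can still extract $\Omega(n)$ bits of information.

\Cref{thm:weak} makes no claim about running time, but both of our applications are efficient. The first extends the reduction of~\cite{FO21} from the identity gate to every shallow circuit. Let $\Lambda$ be an arbitrary channel that is meant to implement a known unitary~$U$. Its \emph{Pauli error rates relative to~$U$} are the Pauli error rates $p$ of the channel $\rho\mapsto\Lambda(U^\dagger\rho U)$. In particular, $p(0^n)$ is the process fidelity. A \emph{probe} sends a random product of Pauli eigenstates through~$\Lambda$ and takes a snapshot of the output.

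\begin{theorem}\label{thm:gates}
    Fix $d$ and $r$. There is a constant $\theta>0$ such that the following holds for every depth-$d$ circuit~$U$ of two-qubit gates, with any connectivity.
    \begin{itemize}
        \item A randomized classical map, not depending on~$\Lambda$, turns one probe of $\Lambda$ into an exact sample of $\bC\sim p$, written as $2n$ bits, with each bit flipped independently with probability~$\frac{1-\theta}{2}$.
        \item The map can be implemented to total variation error $\delta$ in time $\poly(n/\delta)$.
        \item Consequently $p$ can be learned to $\ell_\infty$ error $\eps$, with high probability, using
        \[
            \exp\bigl(O(n^{1/3}\log^{2/3}(1/\eps))\bigr)\cdot\poly(n/\eps)
        \]
        probes and time. If $p$ has at most $s$ nonzero entries, then $\poly(ns/\eps)$ suffices.
    \end{itemize}
\end{theorem}

The second application concerns energy. For a Hermitian~$H$ and a state~$\rho$, let $\bE$ be the eigenvalue returned by a projective measurement of~$H$.

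\begin{theorem}\label{thm:energy}
    Fix $k$ and $r$. There is an explicit random variable $\bN$, the sum of a Gaussian of variance $O(n)$ and a Laplace variable of variance $O(1)$, such that the following holds for every $k$-local Hamiltonian $H$ of strength at most~$1$.
    \begin{itemize}
        \item A randomized classical map, not depending on~$\rho$, turns one snapshot of $\rho$ into an exact sample of $\bE+\bN$, with $\bN$ independent of $\bE$.
        \item The map can be implemented to total variation error $\delta$ in time $\poly(n/\delta)$.
    \end{itemize}
\end{theorem}

It is unsurprising that a snapshot locates the energy to within about~$\sqrt n$. The content of \Cref{thm:energy} is that the error can be given one known law, which depends on neither $H$ nor~$\rho$. Known noise can be deconvolved, and this lets us resolve the bottom of the energy distribution far below the scale~$\sqrt n$.

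\begin{theorem}\label{thm:lowest}
    In the setting of \Cref{thm:energy}, let $E_*$ be the least value that $\bE$ takes. Suppose $\Pr[\bE=E_*]\ge\gamma$ for a given~$\gamma$, and put $\ell=\ln(2/\gamma)$. For any $\Delta>0$, one can estimate $E_*$ to within $\pm\Delta$, except with probability~$\delta$, from
    \[
        m=\exp\Bigl(O\bigl(\ell+(n/\Delta^2)^{1/3}\,\ell^{4/3}\bigr)\Bigr)\cdot\log(2n/\delta)
    \]
    snapshots, in time $\poly(nm/\delta)$.
\end{theorem}

If $\rho$ has weight $\gamma$ on the ground space, then $E_*$ is the ground energy. The precision $\Delta$ is absolute, and is not measured per qubit.

Finally, the dependence on $n$ in these results cannot be improved.

\begin{theorem}\label{thm:lower}
    There is a constant $c>0$ such that the following hold for large~$n$, even when $r=1$.
    \begin{enumerate}
        \item[(a)] Any noise $\bN$ for which the first claim of \Cref{thm:energy} holds has variance at least~$cn$.
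        \item[(b)] For some depth-$1$ circuit, estimating $p(0^n)$ to within $\pm\frac1{20}$ needs $c\exp(cn^{1/3})$ probes.
        \item[(c)] For some $1$-local $H$, with $\gamma=\frac19$ and any $1\le\Delta\le\sqrt n$, estimating $E_*$ to within $\pm\Delta$ needs $c\exp(c(n/\Delta^2)^{1/3})$ snapshots.
    \end{enumerate}
\end{theorem}

In (b) and (c) the required success probability is~$\frac23$. These bounds concern the probes and snapshots defined above. Part~(c) concerns $E_*$, and is not a computational lower bound for the ground energy.

\subsection{Techniques}

A snapshot $s$ gives the usual unbiased estimator $\omega_s(O)$ of $\tr(\rho O)$~\cite{HKP20}. For a global operator this estimator can be exponentially large and of either sign. Rather than averaging it, we use it as a probability: on seeing~$s$, we output $y$ with probability $\omega_s(M_y)$. These numbers sum to~$1$ because $\omega_s$ is linear, and they have the right mean because $\omega_s$ is unbiased. The only thing to prove is that they are nonnegative.

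For a weak measurement, $\omega_s(M_y)$ is a high-temperature partition function with signed weights. A cluster expansion shows that it never vanishes as the interaction is switched on. It is real and starts out positive, so it stays positive.

A noisy readout of commuting local checks is weak, and this gives \Cref{thm:gates}. For \Cref{thm:energy}, we view the Gaussian filter $\exp(-(H-y)^2/2v)$ as the exponential of a $2k$-local operator with all-to-all interactions. Its strength is $O(n/v)$ when $|y|=O(n)$, so a variance $v=O(n)$ suffices. Positivity can fail for $y$ far outside the spectrum. A small amount of Laplace noise repairs this exactly.

\subsection{Previous and related work} \label{sec:prev}

The closest work is~\cite{FO21} and its sequel by O'Donnell and Sharma~\cite{OS25}. Both treat $U=I$. The first uses $O(\log(n/\eps)/\eps^2)$ probes when preparation and measurement are ideal. The second uses roughly $\exp(n^{1/3})$ probes under known depolarizing noise. \Cref{thm:gates} attains the latter scaling for all constant-depth circuits, and \Cref{thm:lower}(b) shows that the former scaling does not extend to them. Direct fidelity estimation~\cite{FL11,dSLP11} is efficient for Clifford targets, but its cost is in general exponential in~$n$ for non-Clifford targets.

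For bit-flip Population Recovery we rely on De, O'Donnell, and Servedio~\cite{DOS17} and on De, Saks, and Tang~\cite{DST16}. The exponent $\frac13$ was discovered in~\cite{DOS17} and, independently, by Polyanskiy, Suresh, and Wu~\cite{PSW17}. \Cref{thm:lower} adapts their lower bounds, and our short proof uses \v{S}palek's dual polynomial~\cite{Spa08}. The deconvolution behind \Cref{thm:lowest} uses the Poisson smoothing of Orlitsky, Suresh, and Wu~\cite{OSW16}, which was applied to Population Recovery in~\cite{PSW17}.

Snapshots are the local classical shadows of Huang, Kueng, and Preskill~\cite{HKP20}. See~\cite{KG22} for noisy readout and~\cite{KTCT21,LLC21} for channels. Those works estimate expectation values by averaging over copies. Here a single copy produces a sample from the law of a global measurement.

Our zero-freeness lemma is a standard cluster expansion in the style of Koteck\'y and Preiss~\cite{KP86}, and we claim no novelty for its method. Its nearest relative is the theorem of Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} that high-temperature Gibbs states are separable. Separability of each effect does not by itself give a simulation, since the decompositions of the different effects must add up to one fixed measurement. Using the linear map~$\omega_s$ takes care of this. Bravyi, Gosset, and Movassagh~\cite{BGM21} proved zero-freeness for shallow circuits on a fixed product input. This leads to classical samplers under strong output noise; see~\cite[Prop.~6]{Dun26}. Our input state is unknown and may be arbitrarily entangled. Our running times use Barvinok's interpolation method~\cite{Bar16} and, for \Cref{thm:gates}, the enumeration of Patel and Regts~\cite{PR17}.

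Quantum algorithms for the ground energy, such as~\cite{LT22}, run in polynomial time but require Hamiltonian evolution. With snapshots alone, the natural approach is a Chebyshev filter in~$H$. For constant~$\gamma$ it costs $\exp(O(\sqrt{n/\Delta}))$, which \Cref{thm:lowest} improves on. Classical algorithms for other models of the guiding state appear in~\cite{LeG24,ZWY24}.

The approximate compatibility of macroscopic observables was studied by Poulin~\cite{Pou04} and Ogata~\cite{Oga11}, among others. We return to this topic in \Cref{sec:extend}.

\section{Notation}

\begin{notation}
    Random variables are in boldface. For $B\in\{0,1,2,3\}^n$ we write $\supp B=\{j:B_j\neq0\}$. We set $\kappa=3/r$, so that $b_k=1/(6k(2\kappa)^k)$. Implied constants and the degrees of polynomials may depend on $k$, $d$, and~$r$. Running times count arithmetic operations.
\end{notation}

\begin{definition}
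    To take a snapshot, choose $A\in\{1,2,3\}^n$ uniformly and measure $\sigma_{A_j}$ on each qubit~$j$. Each outcome is independently negated with probability $f<\frac12$, and independently replaced by~$0$ with probability $\nu<1$. The retention is $r=(1-\nu)(1-2f)$. The snapshot is $s=(A,R)$, where $R\in\{-1,0,1\}^n$ is the recorded string.
\end{definition}

\begin{definition}
    For a snapshot $s=(A,R)$, let $\omega_s$ be the complex-linear functional on $n$-qubit operators given by
    \[
        \omega_s(\sigma_B)=\prod_{j\in\supp B}\kappa\cdot 1[A_j=B_j]\cdot R_j .
    \]
\end{definition}

\begin{fact}\label{fact:omega}
    The following are immediate for Pauli operators and extend by linearity where applicable.
    \begin{enumerate}
        \item[(i)] $\omega_s(I)=1$, and $\omega_s$ is real on Hermitian operators.
        \item[(ii)] $\omega_s(OO')=\omega_s(O)\,\omega_s(O')$ if $O$ and $O'$ act on disjoint sets of qubits.
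        \item[(iii)] $|\omega_s(\sigma_B)|\le\kappa^{|B|}$.
        \item[(iv)] If $\bs$ is a snapshot of $\rho$, then $\E[\omega_{\bs}(O)]=\tr(\rho O)$.
    \end{enumerate}
\end{fact}

\begin{fact}\label{fact:norm}
    For $O=\sum_Bc_B\sigma_B$, put $\|O\|_\kappa=\sum_B|c_B|\kappa^{|B|}$. Then $|\omega_s(O)|\le\|O\|_\kappa$. The weight of a product of Pauli operators is at most the sum of their weights, so this norm is submultiplicative. Hence $|\omega_s(e^O)|\le\exp\|O\|_\kappa$.
\end{fact}

\section{Simulating a weak measurement} \label{sec:weak}

\begin{lemma}\label{lem:zerofree}
    If $K_1,\dots,K_T$ is $k$-local with strength at most $b_k$, then every snapshot $s$ satisfies
    \[
        2^{-n}\le\bigl|\omega_s(e^{K_1}\cdots e^{K_T})\bigr|\le(3/2)^n .
    \]
\end{lemma}

\begin{proof}
    A \emph{term} is a pair $\tau=(u,B)$ with $u\in(0,T]$ and $1\le|B|\le k$. Its support is $\supp B$ and its coefficient is $c(\tau)=c_{\lceil u\rceil,B}$. Write $\int d\tau$ for $\sum_B\int_0^T du$. Expanding the exponentials gives the absolutely convergent series
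    \begin{equation}\label{eqn:dyson}
        \omega_s(e^{K_1}\cdots e^{K_T})=\sum_{l\ge0}\frac1{l!}\int c(\tau_1)\cdots c(\tau_l)\;\omega_s\bigl(\sigma(\tau_1,\dots,\tau_l)\bigr)\,d\tau_1\cdots d\tau_l .
    \end{equation}
    Here $\sigma(\tau_1,\dots,\tau_l)$ is the product of the $l$ Pauli operators in increasing order of~$u$.

    For $Q\subseteq[n]$, let $Z(Q)$ be the part of~\eqref{eqn:dyson} in which all terms are supported inside~$Q$. Thus $Z(\emptyset)=1$, and we must bound $Z([n])$. Call a tuple of terms \emph{connected} if the intersection graph of their supports is connected. For nonempty $V\subseteq[n]$, let $w(V)$ be the part of~\eqref{eqn:dyson} coming from connected tuples whose supports have union exactly~$V$.

    Fix $j\in Q$. In a tuple contributing to $Z(Q)$, either no term touches~$j$, or exactly one connected component does. If that component covers the set~$V$, the other terms form an arbitrary tuple supported in $Q\setminus V$. The two parts commute, and $\omega_s$ factors over them by \Cref{fact:omega}(ii). A component of size $l'$ can occupy $\binom{l}{l'}$ sets of positions, which splits the factorial. Therefore
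    \begin{equation}\label{eqn:recur}
        Z(Q)=Z(Q\setminus j)+\sum_{j\in V\subseteq Q}w(V)\,Z(Q\setminus V).
    \end{equation}

    Next we bound the weights. A connected $l$-tuple that touches $j$ has a spanning tree rooted at a term touching~$j$. There are $l^{l-1}$ rooted trees on $l$ labeled vertices. For a fixed tree, integrate $\prod_i|c(\tau_i)|$ starting from the leaves. Each non-root term meets one of the at most $k$ qubits of its parent, so it contributes at most $kb_k$. The root contributes at most $b_k$. Also $|V|\le kl$, and $|\omega_s(\sigma(\tau_1,\dots,\tau_l))|\le\kappa^{|V|}$. Using $l^{l}\le e^l\,l!$, we get
    \begin{equation}\label{eqn:weights}
        \sum_{V\ni j}|w(V)|\,2^{|V|}\le\sum_{l\ge1}\frac{l^{l-1}}{l!}(kb_k)^l(2\kappa)^{kl}\le\sum_{l\ge1}(e/6)^l<1 .
    \end{equation}

    We now show by induction on $|Q|$ that $Z(Q)\ne0$ and that $|Z(Q)/Z(Q\setminus j)-1|\le\frac12$ for all $j\in Q$. Removing the elements of $V\setminus j$ one at a time, the induction hypothesis gives $|Z(Q\setminus V)|\le2^{|V|-1}|Z(Q\setminus j)|$. The claim for~$Q$ follows from \eqref{eqn:recur} and~\eqref{eqn:weights}. Multiplying $n$ of these ratios proves the lemma.
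\end{proof}

\begin{corollary}\label{cor:positive}
    If $W=e^{K_T}\cdots e^{K_1}$ for a $k$-local list of strength at most $b_k/2$, then $\omega_s(W^\dagger W)>0$ for every~$s$. In particular, $\omega_s(e^K)>0$ if $K$ is Hermitian and $k$-local with strength at most~$b_k$.
\end{corollary}

\begin{proof}
    For $u\in[0,1]$ let $W_u=e^{uK_T}\cdots e^{uK_1}$. The function $u\mapsto\omega_s(W_u^\dagger W_u)$ is continuous and real, and it equals~$1$ at $u=0$. The list $uK_1^\dagger,\dots,uK_T^\dagger,uK_T,\dots,uK_1$ has strength at most~$b_k$, so by \Cref{lem:zerofree} the function has no zero. For the last claim take $W=e^{K/2}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:weak}]
    Given $s$, output $y$ with probability $\omega_s(M_y)$. These numbers are nonnegative by \Cref{cor:positive}, and they sum to $\omega_s(I)=1$. By \Cref{fact:omega}(iv), the overall probability of $y$ is $\tr(\rho M_y)$.
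\end{proof}

Our algorithms use one more consequence of \Cref{lem:zerofree}.

\begin{fact}\label{fact:taylor}
    Let $K$ be $k$-local with strength at most $b_k/z_0$. Then $\log\omega_s(e^{zK})=\sum_{j\ge1}a_jz^j$ is analytic on $|z|\le z_0$, and its real part there is at most $n\ln\frac32\le\frac n2$. The Borel--Carath\'eodory inequality gives $|a_j|\le n\,z_0^{-j}$.
\end{fact}

\section{Pauli error rates of a shallow circuit} \label{sec:gates}

In this section we prove \Cref{thm:gates}. Let $\ket\Phi$ be the maximally entangled state of $n$ reference qubits and $n$ system qubits. Let $J=(\mathrm{id}\otimes\Lambda)(\ket\Phi\!\bra\Phi)$ be the Choi state.

\begin{definition}
    In a probe, each input qubit $j$ is prepared in the state $\frac12(I+rS_j\sigma_{A_j})$. The axis $A_j\in\{1,2,3\}$ and the sign $S_j=\pm1$ are uniform, independent, and recorded. The factor $r$ allows for depolarizing noise in the preparation. Then $\Lambda$ is applied, and a snapshot of the output is taken in fresh random bases.
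\end{definition}

A probe serves as a snapshot of~$J$. Give reference qubit $j$ the basis $A_j$ and the readout~$S_j$, negated if $A_j=2$ to account for $\sigma_2^{\mathsf T}=-\sigma_2$. The average of the input state, weighted by $\prod_{j\in\supp B}\kappa\,1[A_j=B_j]S_j$, is $2^{-n}\sigma_B$. Hence
\[
    \E\bigl[\omega_{\bs}(\sigma_B^{\mathsf T}\otimes\sigma_{B'})\bigr]=2^{-n}\tr\bigl(\sigma_{B'}\Lambda(\sigma_B)\bigr)=\tr\bigl(J\,(\sigma_B^{\mathsf T}\otimes\sigma_{B'})\bigr).
\]
So \Cref{fact:omega} holds on $2n$ qubits with $\rho=J$, and this is all that \Cref{sec:weak} used.

\subsection{The reduction}

The vectors $\ket{\Phi_C}=(I\otimes\sigma_CU)\ket\Phi$ form an orthonormal basis. If $\Lambda$ has Kraus operators~$L_i$, then
\[
    \bra{\Phi_C}J\ket{\Phi_C}=\sum_i\bigl|2^{-n}\tr(\sigma_CL_iU^\dagger)\bigr|^2=p(C).
\]
For $j\in[n]$ and $a\in\{1,3\}$, let $\sigma_a^{(j)}$ denote $\sigma_a$ on qubit~$j$, and define
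\[
    g_{j,a}=\bigl(U^\dagger\sigma_a^{(j)}U\bigr)^{\mathsf T}\otimes\sigma_a^{(j)} .
\]
The identity $(M^{\mathsf T}\otimes N)\ket\Phi=(I\otimes NM)\ket\Phi$ shows that $g_{j,a}\ket{\Phi_C}=(-1)^{x_{j,a}}\ket{\Phi_C}$, where $x_{j,a}=1$ exactly when $\sigma_a$ and $\sigma_{C_j}$ anticommute. The $2n$ bits $x_{j,a}$ are our encoding of~$C$. Renumber the operators as $g_1,\dots,g_{2n}$. They are commuting, traceless, Hermitian involutions.

Each $g_i$ acts on at most $k=2^d+1$ qubits, and each qubit is touched by at most $2^{d+1}$ of them. Each has at most $4^{2^d}$ nonzero Pauli coefficients. Their squares sum to~$1$, so their absolute values sum to at most $2^{2^d}$. Set
\[
    t=b_k\cdot2^{-(2^d+d+2)},\qquad \theta=\tanh t .
\]
Then $t\sum_{i\in S}\pm g_i$ has strength at most $b_k/2$, for every set $S$ and all signs. For $y\in\{0,1\}^{2n}$ put
\[
    M_y=\prod_{i}\frac{I+\theta(-1)^{y_i}g_i}{2}=(2\cosh t)^{-2n}\exp\Bigl(t\sum_i(-1)^{y_i}g_i\Bigr).
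\]
This is a weak POVM, so \Cref{thm:weak} samples from it exactly. Its outcome law is
\[
    \tr(JM_y)=\sum_Cp(C)\prod_i\frac{1+\theta(-1)^{x_i(C)+y_i}}{2}.
\]
This is the law of $x(\bC)$ after independent flips of probability $\frac{1-\theta}2$, which proves the first claim.

\paragraph{Running time analysis.}
We sample $y$ one bit at a time. It suffices to compute the probability of any prefix, given~$s$, to relative error $O(\delta/n)$. For $S\subseteq[2n]$ define
\[
    F_S(z)=\log\omega_s\Bigl(\exp\Bigl(zt\sum_{i\in S}(-1)^{y_i}g_i\Bigr)\Bigr).
\]
The prefix indexed by $S$ has probability $(2\cosh t)^{-|S|}\exp F_S(1)$. By \Cref{fact:taylor} with $z_0=2$, we need only the first $h=O(\log(n/\delta))$ Taylor coefficients of~$F_S$.

Write $F_S=\sum_{X\subseteq S}D_X$, where $D_X=\sum_{X'\subseteq X}(-1)^{|X\setminus X'|}F_{X'}$. If each $g_i$ is given its own variable, then $D_X$ collects the monomials that involve exactly the variables in~$X$. So $D_X(z)=O(z^{|X|})$. If $X$ splits into two nonempty parts acting on disjoint qubits, then $F$ is additive over the parts by \Cref{fact:omega}(ii), and $D_X=0$.

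Thus only connected sets $X$ of size at most $h$ matter. The overlap graph of the $g_i$ has bounded degree, so these sets number $n\,e^{O(h)}$ and can be listed in time $\poly(n)e^{O(h)}$. Each involves $O(h)$ qubits, so the coefficients of $D_X$ can be found by brute force in time $e^{O(h)}$. The total is $\poly(n/\delta)$.

\subsection{Population Recovery}

Suppose a learner receives samples from an unknown distribution on $\{0,1\}^N$, with each bit flipped independently with probability $\frac{1-\theta}2$, for a known constant $0<\theta\le\frac12$. We use two published results on learning the distribution to $\ell_\infty$ error~$\eps$ with high probability.
\begin{itemize}
    \item If $\ln(1/\eps)\le\theta N$, then $\exp(O(N^{1/3}\log^{2/3}(1/\eps)))\poly(N/\eps)$ samples and time suffice~\cite[Thm.~1.1]{DOS17}. (For smaller $\eps$, inverting the noise directly costs $2^{O(N)}/\eps^2=\poly(1/\eps)$.)
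    \item If the support has size at most a given~$s$, then $\poly(Ns/\eps)$ samples and time suffice~\cite[Thm.~1.1]{DST16}.
\end{itemize}
Run either algorithm with $N=2n$. If it needs $m$ samples, generate each from a fresh probe with sampling error $\delta/m$. This changes the success probability by at most~$\delta$, and completes the proof of \Cref{thm:gates}.

\section{Energy measurements} \label{sec:energy}

In this section we prove \Cref{thm:energy}. Let $H=\sum_Bc_B\sigma_B$ be Hermitian and $k$-local with strength at most~$1$. Summing the strength bound over qubits gives $\sum_B|c_B|\le n$. Set
\[
    b=b_{2k},\qquad v=\frac{200\,n}{b^2},\qquad y_0=\frac{bv}2=\frac{100\,n}{b},\qquad a=\frac b{32}.
\]
Since $\kappa^k\le1/b$, we have $\|H\|_\kappa\le n/b=y_0/100$. The noise $\bN$ is the sum of a centered Gaussian of variance~$v$ and an independent variable with density $\frac a2e^{-a|y|}$.

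\subsection{The reduction}

Fix a snapshot $s$, and consider first the Gaussian part alone:
\[
    q_s(y)=\frac1{\sqrt{2\pi v}}\;\omega_s\Bigl(\exp\Bigl(-\frac{(H-y)^2}{2v}\Bigr)\Bigr).
\]
This function is real, and $\int q_s=\omega_s(I)=1$. It need not be nonnegative everywhere.

\begin{lemma}\label{lem:gauss}
    We have $q_s(y)>0$ for $|y|\le y_0$. Moreover,
    \[
        \int_{|y|>y_0}|q_s(y)|\,e^{a|y|}\,dy\le2e^{-6n}.
    \]
\end{lemma}

\begin{proof}
    Up to a real multiple of the identity, the exponent is $(2yH-H^2)/2v$. A product $\sigma_B\sigma_{B'}$ can touch qubit $j$ only if one of its factors does. So the traceless part of $H^2$ is $2k$-local with strength at most~$2n$. For $|y|\le y_0$, the traceless part of the exponent therefore has strength at most
    \[
        \frac{n+y_0}{v}=\frac{b^2}{200}+\frac b2\le b_{2k}.
    \]
    \Cref{cor:positive} gives the first claim.

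    For $|y|>y_0$ we have $\|H\|_\kappa\le|y|/100$, and so $\|2yH-H^2\|_\kappa\le y^2/2$. By \Cref{fact:norm},
    \[
        |q_s(y)|\le(2\pi v)^{-1/2}\,e^{-y^2/4v}.
    \]
    In this range $a|y|\le y^2/8v$, because $y_0/8v=b/16$. The integral is therefore at most twice the probability that a centered Gaussian of variance $4v$ exceeds $y_0$ in absolute value. This is at most $2e^{-y_0^2/8v}=2e^{-6.25n}$.
\end{proof}

Now add the Laplace noise, defining
\[
    \widetilde q_s(y)=\int q_s(u)\cdot\tfrac a2e^{-a|y-u|}\,du .
\]

\begin{proposition}\label{prop:density}
    For every $s$, the function $\widetilde q_s$ is a probability density. If $\bs$ is a snapshot of~$\rho$, then $\E[\widetilde q_{\bs}]$ is the density of $\bE+\bN$.
\end{proposition}

\begin{proof}
    Clearly $\int\widetilde q_s=1$. By \Cref{lem:gauss}, $q_s$ is positive on $[-y_0,y_0]$ and has mass at least $1-2e^{-6}\ge\frac12$ there. On that interval use $e^{-a|y-u|}\ge e^{-a|y|}e^{-ay_0}$. Outside it use $e^{-a|y-u|}\le e^{-a|y|}e^{a|u|}$. Since $ay_0\le4n$, every $y$ satisfies
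    \[
        \widetilde q_s(y)\ge\tfrac a2e^{-a|y|}\bigl(\tfrac12e^{-4n}-2e^{-6n}\bigr)>0 .
    \]
    If $f_{\bN}$ is the density of $\bN$, then $\widetilde q_s(y)=\omega_s(f_{\bN}(y-H))$. Its expectation is $\tr(\rho f_{\bN}(y-H))=\E[f_{\bN}(y-\bE)]$.
\end{proof}

The map in \Cref{thm:energy} outputs a sample from $\widetilde q_s$. \Cref{prop:density} proves the first claim of that theorem.

\subsection{Running time analysis}

The interaction graph of $H$ may be complete, so we cannot afford to list connected sets of logarithmic size. The Gaussian factor helps here, since it suppresses all but very low frequencies.

Put $\varphi(z)=\omega_s(e^{zH})$. The characteristic function of $\widetilde q_s$ is
\[
    \psi(\tau)=\varphi(i\tau)\,\frac{e^{-v\tau^2/2}}{1+\tau^2/a^2}.
\]
Since $b\le b_k$, \Cref{fact:taylor} gives $\log\varphi(z)=\sum_ja_jz^j$ with $|a_j|\le nb^{-j}$. The coefficient $a_1=\omega_s(H)$ is real. Hence $|\varphi(i\tau)|\le\exp(2n\tau^2/b^2)$ for $|\tau|\le b/2$. The same bound holds for $|\tau|>b/2$, since $|\varphi(i\tau)|\le\exp(n|\tau|/b)$ by \Cref{fact:norm}. Therefore
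\begin{equation}\label{eqn:char}
    |\psi(\tau)|\le\exp(-98\,n\tau^2/b^2)\qquad\text{for all real }\tau .
\end{equation}

Let $L$ be a large constant times $\ln(2n/\delta)$. By~\eqref{eqn:char}, restricting the Fourier inversion integral to $|\tau|\le b\sqrt{L/n}$ changes $\widetilde q_s$ by $O(e^{-L})$ pointwise. We claim that $\psi$ can be evaluated on this range to error $O(e^{-L})$ in time $e^{O(L)}$.

If $L>n/4$, we compute directly with $2^n\times2^n$ matrices. Otherwise we truncate $\log\varphi$ at order
\[
    h=\Bigl\lceil\frac{4L}{\ln(n/L)}\Bigr\rceil .
\]
The truncation error is at most $2n(L/n)^{h/2}\le2ne^{-2L}\le2e^{-L}$. The coefficients $a_1,\dots,a_h$ are determined by the moments $\omega_s(H^j)$ for $j\le h$. We find these by expanding $H,H^2,\dots,H^h$ in the Pauli basis, collecting equal terms after each multiplication. Only weights up to $kh$ occur. If $kh\le n$, there are at most $(3en/kh)^{kh}$ such Pauli operators. This is $e^{O(L)}$, because $h=O(L/\ln(n/L))$ and $n/h\le(n/L)\ln(n/L)$. If $kh>n$, there are $4^n=e^{O(L)}$ in all. This proves the claim.

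\Cref{lem:gauss} gives $\int\widetilde q_s(y)e^{a|y|/2}\,dy=e^{O(n)}$. So all but $e^{-L}$ of the mass lies in an interval of length $O(n+L)$ around~$0$, and $\psi$ is $O(n)$-Lipschitz. By~\eqref{eqn:char}, $\widetilde q_s$ is $O(1)$-Lipschitz. Riemann sums with $e^{O(L)}$ points thus give a nonnegative step function that approximates $\widetilde q_s$ to within $O(e^{-L})$ on this interval. Sampling from its normalization has total variation error $O((n+L)e^{-L})\le\delta$. This completes the proof of \Cref{thm:energy}.

\section{Recovering the lowest energy} \label{sec:lowest}

With \Cref{thm:energy} in hand, \Cref{thm:lowest} is a classical problem. We are given samples of $\bY=\bE+\bN$, and we want the left endpoint of the law of~$\bE$. The Laplace transform of $\bE$ is cheap to estimate near the origin. We extrapolate from there to a large argument.

\subsection{Individual Recovery}

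\begin{lemma}\label{lem:extrap}
    Let $\Psi$ be entire, with $|\Psi(\zeta)|\le1$ whenever $\Real\zeta\le1$. Let $\alpha\ge2$, let $\bL$ be Poisson with mean~$\lambda$, and define
    \[
        V(\zeta)=\sum_{j\ge0}\Pr[\bL>j]\,(-\alpha/\zeta)^j .
    \]
    Then $|V|\le e^{\lambda\alpha}$ on the unit circle. If $\bzeta$ is uniform on that circle, then
    \[
        \bigl|\E[V(\bzeta)\Psi(\bzeta)]-\Psi(-\alpha)\bigr|\le e^{-\lambda/2}.
    \]
\end{lemma}

\begin{proof}
    On the unit circle, $|V|\le\E[\sum_{j<\bL}\alpha^j]\le\E[\alpha^{\bL}]\le e^{\lambda\alpha}$.

    Let $S_l$ be the sum of the first $l$ terms of the Taylor series of $\Psi$ at~$0$, evaluated at~$-\alpha$. By orthogonality, $\E[V(\bzeta)\Psi(\bzeta)]=\E[S_{\bL}]$. The circle $|\xi+\alpha|=\alpha+1$ encloses $0$ and $-\alpha$, and it lies in $\Real\xi\le1$. Cauchy's formula for the remainder, on this circle, gives
    \[
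        \Psi(-\alpha)-S_l=\frac1{2\pi i}\oint\Psi(\xi)\,(-\alpha/\xi)^l\,\frac{d\xi}{\xi+\alpha}.
    \]
    Now $\E[(-\alpha/\xi)^{\bL}]=\exp(\lambda(-\alpha/\xi-1))$. The inequality $|\xi+\alpha|\ge\alpha$ is equivalent to $\Real(-\alpha/\xi)\le\frac12$. So this expectation has modulus at most $e^{-\lambda/2}$ on the contour.
\end{proof}

\begin{proposition}\label{prop:laplace}
    Let $T>0$, $\lambda\ge1$, and $t\le E_*$. Write $F(t)=\E[e^{-T(\bE-t)}]$. From one snapshot one can generate a real random variable $\bG$ with
    \[
        |\E[\bG]-F(t)|\le e^{-\lambda/2},\qquad \E[\bG^2]\le\exp\bigl(O(\lambda+(nT^2\lambda^2)^{1/3})\bigr).
    \]
\end{proposition}

\begin{proof}
    Suppose first that $\lambda T\le n$. Put
    \[
        \alpha=\max\bigl\{2,\ 8T/a,\ (nT^2/\lambda)^{1/3}\bigr\},\qquad \mu=\frac T{1+\alpha},\qquad \Psi(\zeta)=\E\bigl[e^{-\mu(1-\zeta)(\bE-t)}\bigr].
    \]
    Since $\bE\ge t$, \Cref{lem:extrap} applies to~$\Psi$, and $\Psi(-\alpha)=F(t)$. For $|\Real\beta|<a$, the noise has Laplace transform
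    \[
        M(\beta)=\E[e^{-\beta\bN}]=\frac{e^{v\beta^2/2}}{1-\beta^2/a^2}.
    \]
    Draw $\bY=\bE+\bN$ using \Cref{thm:energy}, and draw $\bzeta$ uniformly from the unit circle. Let $\bbeta=\mu(1-\bzeta)$, so that $|\bbeta|\le2\mu\le a/4$ and $\Real\bbeta\ge0$. Output
    \[
        \bG=\Real\Bigl(V(\bzeta)\,\frac{e^{-\bbeta(\bY-t)}}{M(\bbeta)}\Bigr).
    \]
    The noise is independent of $\bE$, so given $\bzeta$ the fraction has mean $\Psi(\bzeta)$. The bias bound follows from \Cref{lem:extrap}.

    Given $\bbeta=\beta$, the mean squared modulus of the fraction is at most
    \[
        \frac{M(2\Real\beta)}{|M(\beta)|^2}=e^{v|\beta|^2}\cdot\frac{|1-\beta^2/a^2|^2}{1-4(\Real\beta)^2/a^2}\le2e^{4v\mu^2}.
    \]
    Thus $\E[\bG^2]\le2\exp(2\lambda\alpha+4vT^2/\alpha^2)$. Our choice of $\alpha$ makes the exponent $O(\lambda+\lambda T+(nT^2\lambda^2)^{1/3})$. The middle term is at most the last, because $\lambda T\le n$.

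    If $\lambda T>n$, then $(nT^2\lambda^2)^{1/3}>n$, and we can afford $\bG=\omega_{\bs}(e^{-T(H-t)}\Pi_t)$. Here $\Pi_t$ projects onto the eigenvalues of $H$ that are at least~$t$. This estimator is unbiased, since $t\le E_*$. The operator has norm at most~$1$, so each of its Pauli coefficients is at most~$1$ in modulus, and $|\bG|\le(1+\kappa)^n$. It can be computed in time~$2^{O(n)}$.
\end{proof}

\subsection{Locating the endpoint}

Set $T=\ln(10/\gamma)/\Delta$ and $\lambda=2\ln(20/\gamma)$. The algorithm is as follows.
\begin{enumerate}
    \item Take one batch of $m$ snapshots.
    \item For $t=-n,\ -n+\frac1T,\ -n+\frac2T,\dots$, up to $n$:
    \item \quad Estimate $F(t)$ by a median of means of the variable $\bG$ from \Cref{prop:laplace}.
    \item \quad If the estimate is at least $\gamma/5$, output $t$ and stop.
\end{enumerate}

\begin{proof}[Proof of \Cref{thm:lowest}]
    We have $|E_*|\le\|H\|\le n$. For $t\le E_*$, the bias of $\bG$ is at most $\gamma/20$, and its second moment is $\exp(O(\ell+(n/\Delta^2)^{1/3}\ell^{4/3}))$. There are at most $2nT+1$ grid points. With the stated~$m$, a union bound shows that the estimates at all grid points $t\le E_*$ are accurate to $\gamma/10$, except with probability~$\delta/2$. Assume this event. For $t\le E_*$,
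    \[
        \gamma e^{-T(E_*-t)}\le F(t)\le e^{-T(E_*-t)} .
    \]
    At the last grid point not exceeding $E_*$, the estimate is at least $\gamma/e-\gamma/10>\gamma/5$. So the algorithm stops at some $t\le E_*$. At that point $F(t)\ge\gamma/10$, which forces $E_*-t\le\ln(10/\gamma)/T=\Delta$.

    The samples $\bY$ need only be generated once. Generating each to total variation error $\delta/2m$ adds at most $\delta/2$ to the failure probability. The total time is $\poly(nm/\delta)$.
\end{proof}

\section{Lower bounds} \label{sec:lower}

Let $P_0,P_1$ be distributions on a finite set, where $P_0$ has full support. Write $P_1/P_0=1+\xi$ and $\chi=\E_{P_0}[\xi^2]$. A string $x\in\{0,1\}^n$ is observed through $P_x=P_{x_1}\times\cdots\times P_{x_n}$. If $\bx$ is random, the observation has density
\begin{equation}\label{eqn:density}
    \sum_{S\subseteq[n]}\Pr[\bx_j=1\ \forall j\in S]\cdot\prod_{j\in S}\xi_j
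\end{equation}
relative to $P_{0^n}$. The products $\prod_{j\in S}\xi_j$ are orthogonal in $L^2(P_{0^n})$, with squared norms $\chi^{|S|}$. If $\bx$ is uniform of weight~$w$, the probability in~\eqref{eqn:density} is $\binom w{|S|}/\binom n{|S|}$. This is a polynomial of degree $|S|$ in~$w$, and it is at most $(w/n)^{|S|}$.

\begin{lemma}\label{lem:hard}
    Let $D\ge1$ and $h\ge2$ be integers with $4e\max\{\chi,1\}D^2h^3\le n$. There are distributions $\pi,\pi'$ on $\{0,1\}^n$ with the following properties.
    \begin{itemize}
        \item $\pi(0^n)\ge\frac19$.
        \item Under $\pi'$ the weight is always at least $D$, and it equals $D$ with probability at least~$\frac19$.
        \item The two observed distributions are within total variation distance~$2^{-h}$.
    \end{itemize}
\end{lemma}

\begin{proof}
    Following~\cite{Spa08}, take the $h+2$ nodes $\{2\}\cup\{j^2:0\le j\le h\}$. Let $c(u)$ be proportional to $\prod_{u'\ne u}(u-u')^{-1}$, scaled so that $c(0)=1$. These are divided-difference coefficients, so they annihilate all polynomials of degree at most~$h$. For $1\le j\le h$,
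    \[
        c(j^2)=(-1)^{j+1}\cdot\frac4{j^2-2}\cdot\frac{h!^2}{(h-j)!\,(h+j)!}.
    \]
    Hence $c(1)\le-2$, and
    \[
        \sum_{j=0}^h|c(j^2)|\le1+4+2+\sum_{j\ge3}\frac4{j(j-1)}=9 .
    \]
    The positive and negative parts of $c$ have equal mass. One of them omits the node~$2$, so this mass is at most~$9$.

    To draw from $\pi$, pick a node $u$ from the normalized positive part, and then a uniform string of weight~$Du$. Define $\pi'$ likewise from the negative part. The first two properties are immediate. In the difference of the two densities~\eqref{eqn:density}, the terms with $|S|\le h$ cancel. The squared norm of what remains is at most
    \[
        \sum_{j>h}\binom nj\chi^j\Bigl(\frac{Dh^2}n\Bigr)^{2j}\le\sum_{j>h}\Bigl(\frac{e\chi D^2h^3}{n}\Bigr)^j\le4^{-h}.
    \]
    The third property follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
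    Consider
    \[
        H_0=-\frac1{2\sqrt3}\sum_j\bigl(\sigma_1^{(j)}+\sigma_2^{(j)}+\sigma_3^{(j)}\bigr),
    \]
    which has strength $\frac{\sqrt3}2$. It has a product eigenbasis indexed by $x\in\{0,1\}^n$, with energies $|x|-\frac n2$. In any Pauli basis, qubit $j$ of eigenstate~$x$ gives an outcome of mean $(-1)^{x_j}/\sqrt3$. A snapshot is therefore an observation through $P_x$ with $\chi=2$.

    (a) Let $\bN$ have variance $v'$, and let $w=\lfloor4\sqrt{v'}\rfloor+1$. If $w>n$ we are done. Otherwise, by Chebyshev's inequality, one sample of $\bE+\bN$ distinguishes $x=0^n$ from a uniform $\bx$ of weight~$w$, with error at most $\frac14$ on each side. The two snapshot distributions are then at total variation distance at least~$\frac12$. By~\eqref{eqn:density}, that distance is at most $\frac12(e^{2w^2/n}-1)^{1/2}$. So $w^2\ge\frac n2\ln2$, and $v'=\Omega(n)$.

    (b) Let $U=u^{\otimes n}$, where the one-qubit gate $u$ maps no Pauli eigenstate to a Pauli eigenstate. Let $\Lambda$ apply $U$, and then apply $\sigma_1$ to the qubits marked by a random string~$\bx$. Given $\bx=x$, the probe records of the qubits are independent. The record of qubit $j$ has a law $P_{x_j}$, and $P_0$ has full support. Apply \Cref{lem:hard} with $D=1$ and $h=\Theta(n^{1/3})$. The process fidelity is at least $\frac19$ under~$\pi$ and is $0$ under~$\pi'$. Telling these apart takes $\Omega(2^h)$ probes.

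    (c) Apply \Cref{lem:hard} to mixtures of eigenstates of $H_0$, with $D=\lfloor2\Delta\rfloor+1$ and $h=\Theta((n/\Delta^2)^{1/3})$. If no $h\ge2$ is admissible, the claim is trivial for small~$c$. Both states satisfy the promise with $\gamma=\frac19$, and their values of $E_*$ differ by $D>2\Delta$. Telling them apart takes $\Omega(2^h)$ snapshots.
\end{proof}

\section{Further consequences} \label{sec:extend}

\subsection{Macroscopic measurements are Bell-local}

The snapshot in \Cref{thm:energy} does not depend on~$H$. So once the noise $\bN$ is added, all $k$-local Hamiltonians of strength at most~$1$ are exactly jointly measurable, and the parent measurement is unentangled.

\begin{corollary}\label{cor:bell}
    Let any number of parties hold $n$ qubits each of an arbitrary joint state. Each party chooses a $k$-local Hamiltonian of strength at most~$1$ on its own qubits, measures it, and adds an independent copy of~$\bN$. Then the outcomes have an exact local hidden variable model, valid for all such choices at once.
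\end{corollary}

\begin{proof}
    The hidden variable is a snapshot of the joint state. Party $i$ applies the map of \Cref{thm:energy} to its own part. By \Cref{fact:omega}(ii) and~(iv), the outputs have joint density
    \[
        \E\Bigl[\prod_i\omega_{\bs}\bigl(f_{\bN}(y_i-H_i)\bigr)\Bigr]=\tr\Bigl(\rho\bigotimes_if_{\bN}(y_i-H_i)\Bigr).\qedhere
    \]
\end{proof}

Navascu\'es and Wunderlich~\cite{NW10} proved macroscopic locality for many independent copies of a microscopic system. Gallego and Daki\'c~\cite{GD21} showed that correlated states can violate Bell inequalities at a resolution of order~$\sqrt n$. \Cref{cor:bell} shows that the noise~$\bN$, whose width is a sufficiently large multiple of~$\sqrt n$, removes every violation for every state.

\subsection{Classically described states}

The algorithm of \Cref{thm:lowest} uses $\rho$ only through snapshots. Snapshots of stabilizer states, and of matrix product states of polynomial bond dimension, can be generated in classical polynomial time. Suppose such a state has constant weight on the ground space of a $k$-local Hamiltonian of bounded strength. Then the ground energy can be computed classically, to constant absolute precision, in time $\exp(O(n^{1/3}))$.

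\subsection{Final remarks}

Our constants are poor. The variance in \Cref{thm:energy} grows exponentially with~$k$, and $1/\theta$ grows doubly exponentially with~$d$. We have not tried to optimize them. The restriction to weak measurements cannot be dropped altogether. For large~$t$, the two-qubit effects proportional to $\exp(t(\pm\sigma_1\otimes\sigma_1\pm\sigma_3\otimes\sigma_3))$ are entangled, so they are not post-processings of any product measurement.

Like~\cite{OS25}, we assume that preparation and readout errors are independent and calibrated. We do not address unknown correlated errors of this kind.

\end{document}
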